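# A Stochastic Bundle Method Can Overfit Smooth Convex Interpolating Problems at Every Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

BORAT (Paren et al., 2022) trains an interpolating model by minimising, at each step, a proximal term plus the maximum of $N$ linear functions. One of these is zero, and each of the others linearises the loss of a freshly drawn training sample. On smooth convex problems the training loss falls at rate $O(1/t)$ for every learning rate. We show that this guarantee cannot be extended to the test loss.

For every bundle size $N\ge3$, every learning rate $\eta>0$ and every sufficiently large sample size $n$, we construct convex $\beta$-smooth losses with a common zero in dimension $O(n)$. On these losses, the expected test loss of BORAT (without momentum, sampling with replacement) stays above a constant independent of $n$ from epoch $65\ln n$ onwards. After the same $65\ln n$ epochs, SGD with step size $1/(2\beta)$ has test loss $O(\log n/n)$.

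For $\eta\beta\ge1$ the constant depends on neither $N$ nor $\eta$. For $\eta\beta<1$ it has order $(\eta\beta)^{2N/(N-2)}$ up to a logarithmic factor. An upper bound of order $(\eta\beta)^2$ for this epoch budget shows that the exponent is sharp as $N$ grows. If all linearisations in a bundle use the same sample, the corresponding term decays geometrically in $N$.

## 1 Introduction

An optimiser for machine learning is judged by its test loss. Paren et al. (2022) propose BORAT as an alternative to stochastic gradient descent (SGD) that needs no learning-rate schedule. They report good test accuracy, and find that larger bundles retain it over a wider range of learning rates.

Their theory differs from their experiments in two ways. It bounds the training loss rather than the test loss. It also assumes that all linear approximations in a bundle come from one sample, whereas the experiments draw a new sample for each approximation.

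Both differences might seem harmless for smooth convex problems with interpolation. The training guarantee survives resampling, as we verify below. Multi-pass SGD is known to generalise in this setting (Lei and Ying, 2020). Moreover, BORAT with $N=2$ and a small learning rate is exactly SGD.

We show that a third linear piece destroys the test guarantee, however small the learning rate. A sample in the bundle can choose the point at which the next gradient is computed, and then receive zero weight in the update. This allows BORAT to amplify small signals exponentially, which a short gradient step on a smooth convex loss cannot do. We use this effect to amplify a faint record of the training set.

Write $\tau=\min\{1,\eta\beta\}$, and let $D$ bound the distance from the initial point to an interpolating solution. The table gives the part of the worst-case expected test loss after $65\ln n$ epochs that remains as $n\to\infty$, in units of $\beta D^2$.

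| Method | Remaining test loss |
|---|---|
| $N=2$ with $\eta\beta\le1/2$ (SGD) | $0$ (Lei and Ying, 2020) |
| BORAT with one sample per bundle | at most $4(1+\eta\beta)^2\big(\frac{\eta\beta}{1+\eta\beta}\big)^{N-1}$ |
| BORAT, $N\ge3$, $\eta\beta\ge1$ | $\Theta(1)$, uniformly in $N$ |
| BORAT, $N\ge3$, $\eta\beta<1$ | $\Omega\big((\tau^2/\ln(e/\tau))^{N/(N-2)}\big)$ and $O(\tau^2)$ |

**Contributions**

- For every $N\ge3$, every $\eta>0$ and all large $n$, we construct a smooth convex interpolating problem on which BORAT overfits and never recovers.
- We prove an upper bound whose non-vanishing term matches the lower bound up to a constant when $\eta\beta\ge1$, and up to one logarithm when $N\ge2+\ln(e/\tau)$.
- We show that the $\Theta(\log n)$ epochs used by the construction are necessary.
- We show that no learning rate, even one depending on $n$, restores the worst-case rate of SGD at this epoch budget. For $N=\lceil\ln n\rceil$, the best worst-case rate is $n^{-2/3}$ up to logarithms.

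## 2 Preliminaries

**Loss Function.** Each sample $z$ has a loss $\ell_z:\mathbb R^d\to[0,\infty)$ that is convex and has a $\beta$-Lipschitz gradient. In particular, $\|\nabla\ell_z\|^2\le2\beta\ell_z$. The training samples $z_1,\dots,z_n$ are independent and identically distributed. The training and test losses are
$$f(\mathbf w)=\frac1n\sum_{j=1}^n\ell_{z_j}(\mathbf w),\qquad F(\mathbf w)=\mathbb E_z\,\ell_z(\mathbf w).$$

**Interpolation.** We assume that some $\mathbf w_\star$ with $\|\mathbf w_\star\|\le D$ satisfies $\ell_z(\mathbf w_\star)=0$ for every $z$ in the population. We call a distribution of such losses a *$(\beta,D)$-problem*.

**The Bundle Update.** Let $M=N-1$ and $\mathbf w_0=0$. Update $t$ draws $z_t^1,\dots,z_t^M$ independently and uniformly from the training set. It sets $\hat{\mathbf w}_t^1=\mathbf w_t$ and, for $k=1,\dots,M$, computes
$$h_t^k(\mathbf w)=\max\Big\{0,\ \max_{j\le k}\big[\ell_{z_t^j}(\hat{\mathbf w}_t^j)+\langle\nabla\ell_{z_t^j}(\hat{\mathbf w}_t^j),\mathbf w-\hat{\mathbf w}_t^j\rangle\big]\Big\},$$
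$$\hat{\mathbf w}_t^{k+1}=\operatorname*{argmin}_{\mathbf w}\Big\{h_t^k(\mathbf w)+\frac1{2\eta}\|\mathbf w-\mathbf w_t\|^2\Big\}.\tag{1}$$
The next iterate is $\mathbf w_{t+1}=\hat{\mathbf w}_t^{N}$. This is BORAT as summarised in Section 3.5 of Paren et al. (2022), without momentum. The *same-sample variant*, which they analyse, takes $z_t^1=\dots=z_t^M$.

We call the points $\hat{\mathbf w}_t^k$ *trial points*. We write $V_t^k$ for the optimal value in (1), and $\bar{\mathbf w}_t$ for the average of $\mathbf w_0,\dots,\mathbf w_t$. An epoch is $n$ gradient evaluations, that is, $n/M$ updates.

**Dual Weights.** The optimality condition of (1) gives
$$\hat{\mathbf w}_t^{k+1}=\mathbf w_t-\eta\sum_{j\le k}\alpha_j\nabla\ell_{z_t^j}(\hat{\mathbf w}_t^j).\tag{2}$$
The $\alpha_j$ and the weight of the zero piece form a probability vector. It is supported on the pieces that attain the maximum at $\hat{\mathbf w}_t^{k+1}$.

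**Regularisation.** All trial points stay within distance $D$ of $\mathbf w_\star$ (Lemma 1). Projecting onto a ball of radius at least $2D$ about the origin therefore changes none of our results.

## 3 The Hard Problem

We first explain the mechanism informally. We then define the problem and summarise how BORAT behaves on it.

### 3.1 The Effect of a Third Linear Piece

Take $\eta=1$, two scalars $y$ and $u$, and small constants $\kappa\ll\theta$. Consider a *probe* loss $\frac\theta2(y-u)^2$ and a *pump* loss $\frac\theta2(|u|-\kappa y)_+^2$. Start at $u=0$ and $y>0$. A gradient step on the probe reduces $y$ by $\theta y$. A gradient step on the pump does nothing.

Now suppose that a bundle draws the probe and then the pump. The probe moves the trial point to $u=\theta y$. At that point, the negative gradient of the pump increases $y$ by about $\kappa\theta^2y$. If the pump loss carries a larger additive offset, it receives all the dual weight. The update then multiplies $y$ by about $1+\kappa\theta^2$, and the probe's own step is never taken.

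Bundles consisting only of probes still shrink $y$, so we make them rare. Constant offsets would violate interpolation, so we replace them by slowly decreasing functions of an extra coordinate.

### 3.2 Parameters and Samples

We define losses $L_z$ for learning rate $1$ and smoothness $\eta\beta$, and rescale them at the end. Fix $N\ge3$ and set
$$\theta=\frac\tau{16},\qquad \kappa=\frac\theta{16},\qquad \Gamma=\frac{\theta^3}{512},\qquad H=10^6\theta,$$
$$\delta=\frac{10^{-10}\tau^2}{\ln(e/\tau)},\qquad q=\delta^{1/(M-1)},\qquad p=\frac q{16\ln(1/\delta)},\qquad \nu=\frac{\Gamma p}{32},$$
$$T=\Big\lceil\frac{2n\ln n}M\Big\rceil,\qquad \rho=\sqrt{H/T},\qquad \gamma=\frac1{\sqrt{\nu T}},\qquad \zeta=T^{-3},\qquad R=100\rho T.$$

There are three types of sample:

- a *pump*, with probability $1/M$;
- a *store*, with probability $(1-q)(1-1/M)$;
- a *probe*, with probability $q(1-1/M)$, which also carries a uniform label $i\in[2n]$.

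### 3.3 Codewords

For each $J\subseteq[2n]$ choose $\mathbf c_J\in\{\pm1\}^{12n}$ so that distinct vectors have inner product at most $6n$. A greedy choice succeeds. Indeed, by Hoeffding's inequality each chosen vector excludes at most a fraction $e^{-3n/2}<4^{-n}$ of the cube. Put
$$\mathbf v_J=(12n)^{-1/2}\big((\mathbf c_J)_+,(-\mathbf c_J)_+\big)\in\mathbb R^{24n},\qquad K_i=\operatorname{cone}\{\mathbf v_J:\ i\in J\},$$
where $(\cdot)_+$ acts coordinate-wise and $\operatorname{cone}$ denotes the convex conic hull. The $\mathbf v_J$ are non-negative unit vectors with pairwise inner products at most $3/4$.

The vector $\mathbf v_J-\frac34(12n)^{-1/2}\mathbf 1$ has norm below $1$. Its inner product is $1/4$ with $\mathbf v_J$ and is non-positive with every other codeword. Hence, for $x\ge0$,
$$\operatorname{dist}(x\mathbf v_J,K_i)=0\ \text{ if } i\in J,\qquad \operatorname{dist}(x\mathbf v_J,K_i)\ge x/4\ \text{ if } i\notin J.\tag{3}$$

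### 3.4 The Losses

The parameter vector is $\mathbf w=(s,\sigma,\mathbf m,\mathbf y,\mathbf u,\mathbf x)$, where $s,\sigma\in\mathbb R$, $\mathbf m\in\mathbb R^{2n}$ and $\mathbf y,\mathbf u,\mathbf x\in\mathbb R^{24n}$. Define
$$g_J(\mathbf w)=\sum_{i\in J}\Big(m_i-\frac\rho{2M}\Big)+s-12\rho T-\zeta\langle\mathbf v_J,\mathbf y\rangle-\frac\sigma\zeta,$$
and let $Q$ be the polyhedron on which $g_J\le0$ for all $J\subseteq[2n]$.

Let $\Phi(a)$ equal $0$ for $a\le0$, $a^2/(2H)$ for $0\le a\le H$, and $a-H/2$ for $a\ge H$. Let $\Psi(\mathbf a)$ equal $\|\mathbf a\|^2/2$ for $\|\mathbf a\|\le1$, and $\|\mathbf a\|-1/2$ otherwise. The losses are
$$
\begin{aligned}
L_{\mathrm{probe},i}&=\Phi(170H-3\rho s-\rho m_i)+\theta\,\Psi(\mathbf y-\mathbf u)+\tfrac{\eta\beta}4\operatorname{dist}^2(\mathbf x,K_i),\\
L_{\mathrm{store}}&=\Phi(164H-2\rho s)+\tfrac\nu2\|(\mathbf y-\mathbf u-\gamma\mathbf x)_+\|^2,\\
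L_{\mathrm{pump}}&=\Phi(165H-2\rho s)+\tfrac\theta2\|(\mathbf u-\kappa\mathbf y)_+\|^2+\tfrac\theta2\|(-\mathbf u-\kappa\mathbf y)_+\|^2+\tfrac\zeta2\operatorname{dist}^2(\mathbf w,Q).
\end{aligned}
$$
We call the $\Phi$ terms *ramps*, and the last term of the pump the *decoder*. Finally, set
$$\ell_z(\mathbf w)=\frac{D^2}{\eta R^2}\,L_z\Big(\frac RD\mathbf w\Big).\tag{4}$$
By (1), the iterates of BORAT on $\ell_z$ with learning rate $\eta$ are $D/R$ times its iterates on $L_z$ with learning rate $1$.

### 3.5 Summary of the Construction

Let $I$ be the set of labels that occur in the training set. The coordinate $s$ increases steadily and acts as a clock.

1. At first the probes have the highest losses. Their updates record $I$ in $\mathbf m$.
2. The probe losses then fall below the others. The decoder switches on and writes a tiny multiple of $\mathbf v_I$ into $\mathbf y$.
3. The pumps amplify $\mathbf y$ to constant size, as in Section 3.1.
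4. The stores accumulate this signal in $\mathbf x$, where it is never erased.

By (3), moving $\mathbf x$ along $\mathbf v_I$ costs nothing on the training probes. It is costly on every probe whose label lies outside $I$.

## 4 Justification and Analysis

All expectations are over the training set and the draws of the algorithm. The proofs are in the appendices. We first note that the smooth convex guarantee of Paren et al. (2022) also holds with resampling, by essentially their argument.

**Proposition 1 (Training Loss).** *On every $(\beta,D)$-problem, BORAT and its same-sample variant with $N\ge2$ satisfy*
$$\mathbb Ef(\bar{\mathbf w}_t)\le\frac{2\beta D^2}{\tau(t+1)}.$$

Our main result shows that $f$ cannot be replaced by $F$, even after adding a term that vanishes with $n$. Define
$$\phi_N(\tau)=\Big(\frac{\tau^2}{\ln(e/\tau)}\Big)^{N/(N-2)}.$$

**Theorem 1 (Overfitting).** *There are universal constants $c_0>0$ and $c_1\ge1$ with the following property. Let $N\ge3$, let $\eta,\beta,D>0$, and let $n\ge c_1N^3/(\tau\phi_N(\tau))$. Then (4) defines a $(\beta,D)$-problem in dimension $74n+2$ on which BORAT satisfies*
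$$\min\big\{\mathbb EF(\mathbf w_t),\ \mathbb EF(\bar{\mathbf w}_t)\big\}\ \ge\ c_0\,\phi_N(\tau)\,\beta D^2\qquad\text{for all }\ t\ge\frac{65\,n\ln n}{N-1}.$$

When $\eta\beta\ge1$ we have $\phi_N(\tau)=1$. Every iterate satisfies $F(\mathbf w_t)\le\beta D^2/2$, so in this case the bound is optimal up to the constant for all $N\ge3$. The next result addresses small learning rates and the role of resampling.

**Theorem 2 (Test Loss).** *On every $(\beta,D)$-problem, for all $N\ge2$ and $t\ge0$,*
$$\mathbb EF(\bar{\mathbf w}_t)\le\beta D^2\Big[\frac4{\tau(t+1)}+\frac{8M}n\Big(\frac{2Mt}n+\ln n\Big)+4\lambda\Big],$$
*where we may take*

- *(a) $\lambda=12\tau^2$ for BORAT;*
- *(b) $\lambda=(1+\eta\beta)^2\big(\frac{\eta\beta}{1+\eta\beta}\big)^{N-1}$ for the same-sample variant;*
- *(c) $\lambda=0$ if $N=2$ and $\eta\beta\le1/2$.*

Case (c) is SGD, for which a bound of this kind is due to Lei and Ying (2020). We include it for comparison.

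If $N\ge2+\ln(e/\tau)$, then $\phi_N(\tau)$ has order $\tau^2/\ln(e/\tau)$. In that range the term $\tau^2$ in (a) is sharp up to one logarithm.

Comparing (b) with Theorem 1 separates the two variants in their worst-case test loss after $65\ln n$ epochs, as $n\to\infty$. The same-sample variant is strictly better for each fixed $N\ge5$ once $\eta\beta$ is small. It is also strictly better for each fixed $\eta$ once $N$ is large.

The number of epochs in Theorem 1 is optimal up to a constant.

**Proposition 2 (Early Epochs).** *Let $n\ge2$ and $\upsilon=n(1-1/n)^{Mt}$. On every $(\beta,D)$-problem, BORAT satisfies*
$$\mathbb EF(\bar{\mathbf w}_t)\le\frac{\beta D^2}\upsilon\Big(\frac{4n}{\tau(t+1)}+2\Big).$$
*For fixed $N$, $\tau$ and $a\in(0,1)$, the bound after $a\ln n$ epochs tends to zero as $n\to\infty$.*

Since Theorem 1 is non-asymptotic, it also covers learning rates that shrink with $n$.

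**Corollary 1 (Tuning).** *Let $3\le N\le2\ln n$ and $t=\lceil65n\ln n/(N-1)\rceil$. As $n\to\infty$, BORAT satisfies*
$$\tilde\Omega\big(n^{-2N/(3N-2)}\big)\ \le\ \inf_{\eta>0}\ \sup\ \frac{\mathbb EF(\bar{\mathbf w}_t)}{\beta D^2}\ \le\ \tilde O\big(n^{-2/3}\big).$$
*The supremum is over $(\beta,D)$-problems of any dimension, and the tildes hide powers of $\ln n$. For $N=\lceil\ln n\rceil$ the two sides agree up to these factors.*

The experiments of Paren et al. use $N=3$ and $N=5$. For these sizes the lower bounds are $n^{-6/7}$ and $n^{-10/13}$ up to logarithms, against $O(\ln n/n)$ for SGD.

## 5 Related Work

**Bundle Methods.** Asi and Duchi (2019) study stochastic model-based methods, including bundles built from a single sample. Their notion of stability is boundedness of the iterates, which holds throughout our example. ALI-G (Berrada et al., 2020) is the case $N=2$, which our lower bound does not cover. The geometric decay used in Theorem 2(b) is a standard property of regularised bundle methods on smooth functions (Teo et al., 2010).

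**Stability of Gradient Methods.** Hardt et al. (2016) derive generalisation bounds from the non-expansiveness of gradient steps. Lei and Ying (2020) obtain fast rates under interpolation. Our proof of Theorem 2 follows their on-average argument, and accumulates errors in squared distance as in Bassily et al. (2020). Zhang et al. (2023) prove lower bounds of order $1/(\eta t)+1/n$ for GD and SGD on smooth interpolating problems. Our store term adapts their weakly coupled quadratic. Attia and Koren (2021) show that Nesterov's method is exponentially unstable on smooth convex losses.

**Overfitting in Convex Problems.** Shalev-Shwartz et al. (2010) and Feldman (2016) construct empirical minimisers that generalise poorly. Our cones $K_i$ adapt Feldman's packing argument. Amir et al. (2021) show that gradient descent can be steered towards such points. The technique of recording the training set in the iterate and decoding it later is taken from Schliserman et al. (2024), Livni (2024) and Vansover-Hager et al. (2025).

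The last of these papers is closest to ours in form. It shows that SGD with replacement overfits after $O(n\log n)$ steps in dimension $O(n)$. These lower bounds for gradient methods rely on non-smooth losses. With smoothness and interpolation, Theorem 2(c) rules out the same behaviour for SGD with a step size at most $1/(2\beta)$.

**Gradients at Displaced Points.** The closest result in our setting is due to Schliserman et al. (2025). They prove constant test loss on smooth convex interpolating problems for two full-batch sharpness-aware methods. Those methods evaluate the gradient after an ascent step with a prescribed radius, and the lower bounds scale with that radius. BORAT uses only descent displacements, which vanish with the gradients.

Our pump update resembles an extragradient step with independent samples. The distinction between independent and shared samples is known to matter for convergence on variational inequalities (Mishchenko et al., 2020; Yoon and Loizou, 2026). Here both variants have the same training guarantee, and they differ in test loss.

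## 6 Discussion

The training guarantee of BORAT holds for every learning rate and bundle size, but it has no test-loss counterpart for long runs with resampling and $N\ge3$. Early stopping avoids the problem. A small learning rate reduces it at a polynomial cost in the rate, and reusing one sample within a large bundle reduces it geometrically.

These are worst-case results. The hard problem depends on $N$, $\eta$ and $n$, and its unoptimised constant $c_0$ is very small. It therefore does not contradict the observation of Paren et al. that resampling works better on their benchmarks. We have not analysed momentum, shuffled epochs, or averaged mini-batches that are redrawn at each step.

For fixed $N\ge3$ and $\eta\beta\to0$, the exact exponent remains open. Our results place it between $2$ and $2N/(N-2)$.

## Appendix A. Proof of Proposition 1

**Lemma 1 (Progress).** *For both variants, all trial points lie within distance $D$ of $\mathbf w_\star$, and*
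$$\sum_t\|\mathbf w_{t+1}-\mathbf w_t\|^2\le2\eta\sum_tV_t^M\le D^2,\qquad\sum_t\ell_{z_t^1}(\mathbf w_t)\le\frac{2\beta D^2}\tau.$$

*Proof.* Convexity and interpolation give $h_t^k(\mathbf w_\star)=0$. The objective in (1) is $1/\eta$-strongly convex, so
$$\|\hat{\mathbf w}_t^{k+1}-\mathbf w_\star\|^2\le\|\mathbf w_t-\mathbf w_\star\|^2-2\eta V_t^k.$$
Together with $h_t^k\ge0$, this gives the claim on trial points and the first chain of inequalities.

Let $\ell=\ell_{z_t^1}(\mathbf w_t)$. By duality and $\|\nabla\ell_z\|^2\le2\beta\ell_z$, we have $V_t^M\ge V_t^1\ge(\alpha-\eta\beta\alpha^2)\ell$ for all $\alpha\in[0,1]$. Taking $\alpha=\min\{1,1/(2\eta\beta)\}$ gives $2\eta V_t^M\ge\eta\alpha\ell\ge\tau\ell/(2\beta)$. Summing over $t$ completes the proof. ∎

Proposition 1 follows from $\mathbb E\ell_{z_t^1}(\mathbf w_t)=\mathbb Ef(\mathbf w_t)$ and the convexity of $f$.

## Appendix B. Proof of Theorem 1

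Until Section B.5 we run BORAT on the losses $L_z$ with learning rate $1$. The *displacement* of a sample is its negative gradient at its trial point.

### B.1 Parameters

We have $\ln(1/\delta)\le24\ln(e/\tau)$, so $\delta\ln(1/\delta)\le2^{-26}\tau^2$. We also have $q\ge10^{-10}(\tau^2/\ln(e/\tau))^{1/(N-2)}$. It follows that, for a universal $c_2>0$,
$$4\theta q\delta\le\Gamma p/8,\qquad \Gamma pq\ge c_2\,\tau\phi_N(\tau),\qquad \nu\le\kappa/6.\tag{5}$$
Since $T/\ln T\ge n/M$, a sufficiently large $c_1$ ensures
$$T\ge10^8/\theta,\qquad T^2\ge n\ge10^4M^3/q,\qquad \Gamma pT\ge52\ln T.\tag{6}$$
These inequalities imply
$$\gamma\le1,\qquad \rho\le\frac\theta{10},\qquad \rho T\ge10^7,\qquad \zeta R\le\min\Big\{\frac\rho{100M},\frac1{16T}\Big\},\qquad \zeta R^2\le\theta.\tag{7}$$

Every term of every loss is convex and non-negative. The smoothness constants of the probe, store and pump are at most
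$$\frac{10}T+2\theta+\frac{\eta\beta}2,\qquad \frac4T+3\nu,\qquad \frac4T+2\theta(1+\kappa^2)+\zeta.$$
Each is at most $\eta\beta$. All losses vanish at the point $\mathbf w_\star$ with $s=85\rho T$, $\sigma=\zeta s$ and all other coordinates zero. This point has norm at most $R$. So (4) is a $(\beta,D)$-problem.

By Lemma 1, all trial points lie within distance $R$ of $\mathbf w_\star\in Q$. At such points the decoder has value at most $\theta$ and gradient norm at most $\zeta R$.

Let $\mathcal G$ be the event that both of the following hold:

- the frequency of each type in the training set is within relative error $1/(10M)$ of its probability;
- every training sample is drawn during the first $T$ updates.

Bernoulli's inequality gives $1-q\ge1/(2M)$, so each type has probability at least $q/(4M)$. By Chebyshev's inequality, the first condition fails with probability at most $1200M^3/(nq)\le1/4$. The second fails with probability at most $ne^{-MT/n}\le1/n$. Hence $\mathbb P(\mathcal G)\ge1/2$.

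We work on $\mathcal G$ from now on. This event is independent of the indices drawn in updates $t\ge T$.

### B.2 Recording and Decoding the Training Set

**Lemma 2 (Recording).** *Let $t_1$ be the first $t$ with $s_t>8\rho T$. Then $T<t_1\le5T$. Up to time $t_1$, the coordinates $\sigma,\mathbf y,\mathbf u,\mathbf x$ are zero, and each update increases $s$ by between $2\rho$ and $3\rho$. At time $t_1$, we have $m_i\ge\rho/M$ for $i\in I$ and $m_i=0$ for $i\notin I$.*

*Proof.* Consider the region where $\sigma,\mathbf y,\mathbf u,\mathbf x$ vanish, $\mathbf m\ge0$, $\sum_im_i\le s/3$ and $s\le9\rho T$. There $g_J\le\frac43s-12\rho T\le0$ for all $J$, so only the ramps contribute to values and gradients. Their arguments are at least $140H$, so they are affine and positive on the region.

A probe with label $i$ displaces $s$ by $3\rho$ and $m_i$ by $\rho$. The other samples displace $s$ by $2\rho$. By (2) and induction, all trial points of updates $t<t_1$ lie in the region, and the zero piece has no weight. This proves every claim except the lower bound on $m_i$.

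Let $t<T$. At $\mathbf w_{t+1}$ we have $\rho s\le3H$ and $\rho m_i\le H$. So every probe piece exceeds every other piece there by at least $H$.

Suppose that update $t$ draws a probe. Then all weight lies on probes whose label minimises $m_i$ at $\mathbf w_{t+1}$ among the labels drawn. One of them has weight at least $1/M$, so this minimum is at least $\rho/M$. Every label in $I$ is drawn before time $T$, and $\mathbf m$ is non-decreasing up to time $t_1$. ∎

Call a point *aligned* if:

- $(\mathbf y,\mathbf u,\mathbf x)=(y\mathbf v_I,u\mathbf v_I,x\mathbf v_I)$ for scalars $y,u,x$ with $x\ge0$;
- $\sigma\ge0$, and $m_i=0$ for $i\notin I$;
- $m_i+\zeta\sigma\ge\rho/M$ for $i\in I$.

**Lemma 3 (Decoding).** *Every trial point of every update $t\ge t_1$ is aligned and has $m_i\ge\rho/(2M)$ for $i\in I$. At such a point the gradient of the decoder is*
$$\zeta\,\frac{g_I(\mathbf w)_+}{\|\nabla g_I\|^2}\,\nabla g_I.\tag{8}$$
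*Moreover, $x_t$ is non-decreasing for all $t$.*

*Proof.* Let $\mathbf w$ be an aligned trial point. Since $\sigma\le2R$, we have $m_i\ge\rho/M-2\zeta R\ge\rho/(2M)$ for $i\in I$.

Let $\mathbf w'$ be the projection of $\mathbf w$ onto the half-space $\{g_I\le0\}$, which contains $\mathbf w_\star$. Then $\|\mathbf w'-\mathbf w\|\le R$ and $\|\mathbf w'\|\le2R$. Because $\|\nabla g_I\|\ge1/\zeta$, we have $m_i'\ge\rho/M-3\zeta R$ for $i\in I$, while $m_i'=0$ for $i\notin I$. So for $J\ne I$,
$$
\begin{aligned}
g_I(\mathbf w')-g_J(\mathbf w')&=\sum_{i\in I\setminus J}\Big(m_i'-\frac\rho{2M}\Big)+|J\setminus I|\frac\rho{2M}-\zeta\langle\mathbf v_I-\mathbf v_J,\mathbf y'\rangle\\
&\ge\frac\rho{2M}-7\zeta R>0.
\end{aligned}
$$
Thus $\mathbf w'\in Q$. It is therefore the projection of $\mathbf w$ onto $Q$, which gives (8).

Now consider the displacement of any training sample at $\mathbf w$. The term involving $K_i$ vanishes with its gradient, by (3). Since $\mathbf v_I\ge0$, the $\mathbf y$, $\mathbf u$ and $\mathbf x$ components are multiples of $\mathbf v_I$. The displacement does not decrease $x$ or $\sigma$, and leaves $m_i$ unchanged for $i\notin I$. For $i\in I$, the decoder leaves $m_i+\zeta\sigma$ unchanged and the ramps cannot decrease it.

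The point $\mathbf w_{t_1}$ is aligned by Lemma 2. The claims now follow from (2) by induction. ∎

Consider an aligned trial point with coefficients $(\hat y,\hat u,\hat x)$ and $\hat y\ge0$. The displacements in the coordinates $(y,u,x)$ are
$$
\begin{aligned}
\text{probe:}\quad&(-a,\ a,\ 0),&&a=\theta\operatorname{clip}_{[-1,1]}(\hat y-\hat u),\\
\text{store:}\quad&(-a,\ a,\ \gamma a),&&a=\nu(\hat y-\hat u-\gamma\hat x)_+,\\
\text{pump:}\quad&(\kappa|b|+\xi,\ -b,\ 0),&&b=\theta\operatorname{sign}(\hat u)\,(|\hat u|-\kappa\hat y)_+.
\end{aligned}\tag{9}
$$
Here $\xi=\zeta^2(g_I)_+/\|\nabla g_I\|^2\in[0,\zeta R]$ is the contribution of the decoder.

### B.3 The Dual Weights

Rank the types as probe < store < pump. Call a sample *leading* if no earlier sample in its update has a higher rank. Name each update after the highest rank that it draws.

**Lemma 4 (Ranking).** *For $t_1\le t\le16T$,*
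$$\rho t\le s_t\le3\rho t,\qquad \sum_im_{t,i}\le\rho t,\qquad |u_t|\le y_t\le145.$$
*For $t_1\le t<16T$, write $(y,u,x)=(y_t,u_t,x_t)$ and $r=y-u\in[0,2y]$. Then:*

1. *For every $k$, all weight in (2) lies on samples of the highest rank among the first $k$.*
2. *A leading probe or store is evaluated at a point with $(1-2\theta)r\le\hat y-\hat u\le r$ and $x\le\hat x\le x+\gamma\nu r$. A leading probe has $0\le a\le\theta\min\{1,r\}$, and a leading store has $0\le a\le\nu r$.*

*Proof.* We use induction on $t$, with the additional hypothesis $y_t+|u_t|\le144+t\zeta R$. By (7), this hypothesis implies $y_t\le145$. The base case follows from Lemma 2 and its proof.

Within update $t$ we use induction on $k$. Suppose that claim 1 holds for the weights defining $\hat{\mathbf w}_t^2,\dots,\hat{\mathbf w}_t^k$.

*Step 1: the first $k$ trial points.* Up to and including the first pump, each sample is evaluated at a point
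$$(\hat y,\hat u)=(y-\hat a,\ u+\hat a).\tag{10}$$
Here $\hat a$ is zero or a convex combination of the values $a$ of earlier leading samples of one type. If $0\le\hat a\le\theta r$, then $(1-2\theta)r\le\hat y-\hat u\le r$. Claim 2 follows inductively from (9).

Next we show that every trial point satisfies
$$|\hat u|\le y,\qquad|\hat u-u|\le2\theta y,\qquad0\le\hat y\le200.\tag{11}$$
The points (10) do. A pump evaluated at a point satisfying (11) has $|b|\le\theta y$. It also has $|u-b|\le y$. This is clear if $|u|\le y/2$, and otherwise $b$ is zero or has the sign of $u$. So adding a convex combination of pump displacements to $\mathbf w_t$ again gives a point satisfying (11).

*Step 2: the next weights.* While the ramps are affine, each displacement increases $s$ by between $\rho$ and $3\rho$, and increases $\sum_im_i$ by at most $\rho$. Inductively, the points $\hat{\mathbf w}_t^1,\dots,\hat{\mathbf w}_t^{k+1}$ satisfy $8\rho T\le s\le48\rho T$ and $0\le m_i\le16\rho T$. On this region every ramp has argument at least $10H$, so the ramps are indeed affine. The pump ramp exceeds the store ramp by $H$, and the store ramp exceeds every probe ramp by at least $2H$.

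By (7), (9) and (11), the non-ramp part of each sampled loss lies in $[0,10^5\theta]$ at its trial point. Both its gradient and the full gradient have norm at most $300\theta$. By (2), the trial points are then within $600\theta$ of each other. So at $\hat{\mathbf w}_t^{k+1}$ each linear piece differs from its ramp by at most
$$10^5\theta+300\cdot600\,\theta^2<H/2.$$
Only pieces of the highest rank can attain the maximum, and the zero piece cannot. This proves claim 1. It also gives the bounds on $s$ and $\mathbf m$ at time $t+1$.

*Step 3: the next iterate.* A probe or store update preserves $y+u$ and keeps $y-u$ in $[0,r]$. Hence it preserves $|u|\le y$ and does not increase $y+|u|$.

A pump update gives $|u_{t+1}|\le y\le y_{t+1}$ by Step 1. If $y\le48$, then $y_{t+1}+|u_{t+1}|\le3y+\zeta R\le144+\zeta R$.

Suppose that $y>48$. Then $\hat a\le\max\{\theta,2\nu y\}\le\kappa y/3$ in (10). We claim that the value $b$ of every pump lies between $0$ and $u$.

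- For the first pump, $b\ne0$ implies $|u+\hat a|>\kappa(y-\hat a)\ge2\hat a$. So $|u|>\hat a$, the sign of $b$ is that of $u$, and $|b|\le2\theta|u|$.
- For each later pump, $\hat u$ lies between $0$ and $u$ by induction, and hence so does $b$.

The update therefore changes $y+|u|$ by at most $(\kappa-1)\sum_j\alpha_j|b_j|+\zeta R\le\zeta R$. This closes the induction. ∎

### B.4 Amplification

**Lemma 5 (Seed).** *If update $15T-1$ is a pump update, then $y_{15T}\ge\zeta^4$.*

*Proof.* By (6), we have $\zeta^{-2}\le\|\nabla g_I\|^2\le2\zeta^{-2}$. By Lemma 4 and its proof, $g_I\le R$ at all trial points of updates before $16T$. By (8), each displacement then increases $\sigma/\zeta$ by at most $\zeta R$. Hence $\sigma/\zeta\le1$ at these points.

The trial points of update $15T-1$ also have $s\ge14\rho T$ and $\zeta\hat y\le1$. With Lemma 3, this gives $g_I\ge2\rho T-2\ge2$. So every pump in this update has $\xi\ge\zeta^4$, and the pumps carry all the weight. ∎

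Let $E_1$ be the event that an update draws exactly one pump, that this pump is not first, and that all earlier samples are probes. Let $E_2$ be the event that it draws exactly one pump and $E_1$ fails. On $E_2$, the pump is either first or preceded by at least one store.

**Lemma 6 (Frequencies).** *Given the training set and the past, each update $t\ge T$ satisfies*
$$\mathbb P(E_1),\ \mathbb P(E_2)\ge p,\qquad\mathbb P(\text{probe update})\le q\delta,$$
$$\mathbb P(\text{store update})\ge\tfrac15,\qquad\mathbb P(\text{pump update})\ge\tfrac12.$$

*Proof.* On $\mathcal G$, the probability of each sequence of $M$ types is between $0.9$ and $1.11$ times its population value. We compute the population values.

Exactly one pump occurs with probability $(1-1/M)^{M-1}\ge1/e$. Given this event, $E_1$ has probability
$$\chi=\frac1M\sum_{k=1}^{M-1}q^k=\frac{q(1-\delta)}{M(1-q)}.$$
Since $1-q\le\ln(1/\delta)/(M-1)$, we have $\chi\ge q/(4\ln(1/\delta))$. Convexity of $k\mapsto q^k$ gives $\chi\le(1+\delta)/2\le3/4$. These two bounds give the claims for $E_1$ and $E_2$.

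No pump occurs with probability $(1-1/M)^M\in[1/4,1/e]$. Given this event, all samples are probes with probability $q^M=q\delta$. The remaining claims follow. ∎

**Lemma 7 (Drift).** *Let $15T\le t<16T$ and $y_t>0$, and put $r_t=y_t-u_t$. Then $y_{t+1}>0$ and, given the training set and the past,*
$$\mathbb E[\ln y_{t+1}-\ln y_t]\ge\Gamma p\,\big(\mathbb 1[r_t\le1]-\tfrac14\big).$$

*Proof.* By Lemma 4, a probe update multiplies $y$ by at least $1-2\theta$. A store update multiplies it by at least $1-2\nu$, and a pump update does not decrease it. By (5) and Lemma 6, the expected decrease of $\ln y$ is at most $4\theta q\delta+4\nu\le\Gamma p/4$.

Suppose that $r_t\le1$. We find an event of probability at least $p$ on which the single pump is evaluated at a point (10) with $|\hat u|\ge\theta y/8$.

- If $|u|\ge\theta y/4$, take $E_2$. Then $\hat a\le2\nu y\le\theta y/8$.
- If $|u|<\theta y/4$, take $E_1$. No clipping occurs in (9), so $\hat a\ge\theta(1-2\theta)r_t\ge\theta y/2$.

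On this event $\hat y\le y$, so $|b|\ge\theta(\theta/8-\kappa)y=\theta^2y/16$. The pump has weight $1$. Hence $y_{t+1}\ge(1+\theta^3/256)y_t$, and $\ln y$ increases by at least $\Gamma$. ∎

### B.5 The Test Loss

Let $\mathcal G'$ be the event that $\mathcal G$ holds and update $15T-1$ is a pump update. Then $\mathbb P(\mathcal G')\ge1/4$. On $\mathcal G'$, Lemmas 4 and 5 and (6) give
$$\ln y_{16T}-\ln y_{15T}\le\ln(145\,T^{12})\le13\ln T\le\Gamma pT/4.$$
Sum Lemma 7 over $15T\le t<16T$. Given $\mathcal G'$, the expected number of these times with $r_t\le1$ is then at most $T/2$.

Let $Z$ count the store updates in this window that have $r_t>1$. By Lemma 6, $\mathbb E[Z\mid\mathcal G']\ge T/10$.

Suppose that $\gamma x_{16T}\le1/4$. In each update counted by $Z$, claim 2 of Lemma 4 shows that every store has
$$a\ge\nu\big((1-2\theta)r_t-\tfrac14-r_t/T\big)\ge\nu/2.$$
So $x$ increases by at least $\gamma\nu/2$ in that update. Whether or not the supposition holds, we obtain
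$$x_{16T}\ge\min\Big\{\frac1{4\gamma},\frac{\gamma\nu Z}2\Big\}\ge\frac{\sqrt{\nu T}}4\cdot\frac ZT.$$
By Jensen's inequality, $\mathbb E[x_{16T}^2\mid\mathcal G']\ge\nu T/1600$.

Now let $t\ge65n\ln n/M$, so that $t\ge32T$. By Lemma 3, the $\mathbf x$ components of both $\mathbf w_t$ and $\bar{\mathbf w}_t$ have the form $x\mathbf v_I$ with $x\ge x_{16T}/2$.

Since $|I|\le n$, a fresh sample is a probe with label outside $I$ with probability at least $q/4$. By (3) and (4), both rescaled points have test loss at least
$$\frac q4\cdot\frac{\beta D^2}{4R^2}\cdot\Big(\frac{x_{16T}}8\Big)^2.$$
Finally, $R^2=10^{10}\theta T$. So the expected test loss is at least a universal multiple of $(q\nu/\theta)\beta D^2$. By (5), $q\nu/\theta\ge c_2\phi_N(\tau)/2$. ∎

## Appendix C. Proof of Theorem 2

Let $\varphi_t=\max_k\ell_{z_t^k}$. This convex function lies above $h_t^M$. Define the model error
$$\varepsilon_t=\varphi_t(\mathbf w_{t+1})-h_t^M(\mathbf w_{t+1}).$$
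In case (a) we may assume $\eta\beta\le1/8$. Otherwise $4\lambda>1/2$, and the claim follows from $F(\bar{\mathbf w}_t)\le\beta D^2/2$.

**Lemma 8 (Model Error).** *In case (a) with $\eta\beta\le1/8$, and in case (b), we have $\varepsilon_t\le\lambda V_t^M$.*

*Proof.* (a) Let $\Lambda=\varphi_t(\mathbf w_t)$, and let $G$ be the largest gradient norm in the bundle. All trial points lie within $\eta G$ of $\mathbf w_t$. Hence $G\le\sqrt{2\beta\Lambda}+\tau G$, which gives $G^2\le3\beta\Lambda$.

By smoothness, $\varepsilon_t\le\frac\beta2(2\eta G)^2\le6\tau^2\Lambda$. By convexity,
$$V_t^M\ge\varphi_t(\mathbf w_{t+1})-\varepsilon_t\ge\Lambda-\eta G\sqrt{2\beta\Lambda}-\varepsilon_t\ge(1-\sqrt6\,\tau-6\tau^2)\Lambda\ge\Lambda/2.$$
So $\varepsilon_t\le12\tau^2V_t^M$.

(b) We drop the index $t$, and put $b=\eta\beta$, $h^0=0$ and $V^0=0$. Let $V^*$ be the value of (1) with $\varphi$ in place of $h^k$. Let $\varepsilon^k=(\varphi-h^k)(\hat{\mathbf w}^{k+1})$.

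Smoothness of $\varphi$ and strong convexity of the objective in (1) give
$$0\le V^*-V^k\le\varepsilon^k\le\tfrac\beta2\|\hat{\mathbf w}^{k+1}-\hat{\mathbf w}^k\|^2\le b\,(V^k-V^{k-1}).$$
Hence $V^*-V^k\le\frac b{1+b}(V^*-V^{k-1})$ and $V^*\le(1+b)V^1$. It follows that
$$\varepsilon^M\le b\,(V^*-V^{M-1})\le b\Big(\frac b{1+b}\Big)^{M-1}(1+b)V^M=\lambda V^M.\qquad∎$$

Replace $z_1$ by an independent copy, and run the algorithm again with the same indices. Mark the second run by primes, and put $\Delta_j=\mathbf w_j-\mathbf w_j'$.

Suppose that update $j$ does not draw index $1$. Then both runs have the same $\varphi_j$. Since $(\mathbf w_j-\mathbf w_{j+1})/\eta$ is a subgradient of $h_j^M$ at $\mathbf w_{j+1}$,
$$\langle\mathbf w_j-\mathbf w_{j+1},\mathbf w_{j+1}'-\mathbf w_{j+1}\rangle\le\eta\big(\varphi_j(\mathbf w_{j+1}')-\varphi_j(\mathbf w_{j+1})+\varepsilon_j\big).$$
Adding the same inequality with the runs exchanged gives $\|\Delta_{j+1}\|^2-\langle\Delta_j,\Delta_{j+1}\rangle\le\eta(\varepsilon_j+\varepsilon_j')$. Therefore
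$$\|\Delta_{j+1}\|^2\le\|\Delta_j\|^2+2\eta\lambda\big(V_j^M+V_j'^M\big).\tag{12}$$
In case (c) we have $\eta\|\nabla\ell_z\|^2\le\ell_z$, so each update is an SGD step. Such a step is non-expansive for convex $\beta$-smooth losses when $\eta\le2/\beta$ (Hardt et al., 2016). So (12) holds with $\lambda=0$.

Let $\mathcal T_i$ be the set of updates before $t$ that draw index $i$, and put $\Sigma_i=\sum_{j\in\mathcal T_i}\|\mathbf w_{j+1}-\mathbf w_j\|$. We use the triangle inequality on $\mathcal T_1$ and (12) elsewhere. By Lemma 1, the error terms in (12) sum to at most $2\lambda D^2$. So for $j\le t$,
$$\|\Delta_j\|\le\sqrt{2\lambda}\,D+\Sigma_1+\Sigma_1',\qquad\mathbb E\|\Delta_j\|^2\le4\lambda D^2+8\,\mathbb E\Sigma_1^2.$$

Each update belongs to at most $M$ of the sets $\mathcal T_i$. By symmetry, the Cauchy–Schwarz inequality and Lemma 1,
$$\mathbb E\Sigma_1^2=\frac1n\sum_i\mathbb E\Sigma_i^2\le\frac{MD^2}n\,\mathbb E\max_i|\mathcal T_i|\le\frac{MD^2}n\Big(\frac{2Mt}n+\ln n\Big).$$
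The last step uses Jensen's inequality and $\mathbb Ee^{|\mathcal T_i|}\le e^{(e-1)Mt/n}$.

Smoothness and $\|\nabla\ell_z\|^2\le2\beta\ell_z$ give $\ell_{z_1}(\mathbf w_j')\le2\ell_{z_1}(\mathbf w_j)+\beta\|\Delta_j\|^2$. The second run is independent of $z_1$ and has the same law as the first. Hence
$$\mathbb EF(\mathbf w_j)=\mathbb E\ell_{z_1}(\mathbf w_j')\le2\,\mathbb Ef(\mathbf w_j)+\beta\,\mathbb E\|\Delta_j\|^2.$$
Averaging over $j\le t$ and applying Lemma 1 and the convexity of $F$ completes the proof. ∎

## Appendix D. Additional Results

### D.1 Proof of Proposition 2

Let $U_j$ be the number of training indices not drawn before update $j$. A sample that has not been drawn is independent of $\mathbf w_j$. Hence $\mathbb E\ell_{z_j^1}(\mathbf w_j)\ge\mathbb E[F(\mathbf w_j)U_j/n]$.

The variable $U_t$ is a sum of negatively correlated indicators. Its mean is $\upsilon$ and its variance is at most $\upsilon$. For $j\le t$ we have $U_j\ge U_t$, so $\mathbb P(U_j<\upsilon/2)\le4/\upsilon$. Since $F(\mathbf w_j)\le\beta D^2/2$,
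$$\mathbb EF(\mathbf w_j)\le\frac{2n}\upsilon\,\mathbb E\ell_{z_j^1}(\mathbf w_j)+\frac{2\beta D^2}\upsilon.$$
Averaging and applying Lemma 1 gives the bound. After $a\ln n$ epochs, $\upsilon\sim n^{1-a}$. ∎

### D.2 Proof of Corollary 1

The upper bound is Theorem 2(a) with $\eta\beta=n^{-1/3}$.

For the lower bound, let $\tau_0=n^{-(N-2)/(3N-2)}$ and $A=c_1N^3\ln^3(en)$. For large $n$ we have $A\tau_0\le1$.

If $\tau\ge A\tau_0$, then $\tau\phi_N(\tau)\ge c_1N^3/n$. So Theorem 1 applies, with $\phi_N(\tau)\ge n^{-2N/(3N-2)}/\ln^3(en)$.

Otherwise $\eta\beta=\tau<A\tau_0$. Give every sample the scalar loss $\frac\omega2(w-D)^2$, where $\omega=\min\{\beta,1/(2\eta t)\}$. By Lemma 1 and (2), each update moves by at most $\eta\omega D\le D/(2t)$. So $\bar w_t\le D/2$, and
$$F(\bar w_t)\ge\frac{\beta D^2}8\min\Big\{1,\frac1{2A\tau_0t}\Big\}=\tilde\Omega\big(n^{-2N/(3N-2)}\big)\,\beta D^2.\qquad∎$$
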